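# How Much Do Dependent Labels Help? Two-Copy Overlap Sets the Minimax Rate for Symmetric Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

The hidden labels of a mixture are often dependent, and dependence can make the mixture easier to learn. For the high-dimensional symmetric two-component Gaussian mixture, the minimax rate is known when the labels are independent or form a two-state Markov chain. Its extension to other graphs and to longer memory has been left open. We determine the rate for every label distribution, sample size, signal strength, and dimension $d\ge2$, up to universal constant factors in the risk and in the signal strength. The labels enter only through a trimmed exponential moment of the overlap between two independent label vectors. Small overlap rules out estimation, whereas large overlap can be converted into sample weights aligned with the labels. For Ising labels on the square lattice, the worst-case rate is $(d/n)^{1/4}$ at high temperature, $(d/n)^{7/16}$ at criticality, and $(d/n)^{1/2}$ at low temperature.

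## 1 Introduction

Mixture models are usually analyzed with independent labels. Data collected over time, across an image, or on a network rarely behave this way. The labels remain hidden, but the learner knows something about how they fit together. This paper asks how much that knowledge is worth.

A concrete example is an image whose pixels carry $d$-dimensional features with mean $\theta$ or $-\theta$. If the $n$ pixel labels are independent and $d\le n$, the worst-case error in estimating $\theta$ is of order $(d/n)^{1/4}$ [1]. If all labels agree, it is $(d/n)^{1/2}$. A random field with patches of many sizes should lie in between.

Zhang and Weinberger [2] answered the question, up to logarithms, for a two-state Markov chain with flip probability $\delta$. Karagulyan and Ndaoud [3] obtained the sharp worst-case rate $(\delta d/n)^{1/4}+(d/n)^{1/2}$. They left open the extension to more general graphs, and to labels that depend on two or more predecessors. For the chain, one averages over blocks on which the label is nearly constant. A general label distribution has no such blocks, and its useful structure may be invisible in pairwise correlations.

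We show that one formula covers all label distributions. Draw two independent label vectors $\sigma,\tau$ and consider $\log\mathbb E e^{s\langle\sigma,\tau\rangle}$ at $s\asymp\|\theta\|^2$. After a trimming step, the squared relative error of the best estimator is $d$ divided by this quantity, capped at one. Our contributions are:

1. We characterize the minimax risk for an arbitrary known label distribution, with no logarithmic losses and no assumption of mixing, symmetry, or stationarity.
2. We prove a converse to the second-moment method in this model. Whenever the trimmed overlap moment is large, a sequence of tensor contractions finds weights aligned with the labels.
3. We evaluate the formula for ferromagnets on arbitrary graphs at weak signal, for the planar Ising model at every temperature and signal strength, and for a higher-order recurrence. In both Ising settings, weighted PCA attains the rate in polynomial time.

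Fano's inequality, Gaussian cloning, and singular-vector perturbation are standard tools. The new step is the passage from overlap to alignment.

## 2 Model, overlap, and alignment

### 2.1 A Gaussian mixture with dependent labels

Let $\mu$ be a known distribution on $\{\pm1\}^n$, and let $d\ge2$. We observe
$$
X=\sigma\theta^\top+Z\in\mathbb R^{n\times d},\qquad \sigma\sim\mu,
$$
where $Z$ has independent $N(0,1)$ entries and is independent of $\sigma$. Row $i$ is a sample with hidden label $\sigma_i$. The loss is $\ell(\hat\theta,\theta)=\min_\pm\|\hat\theta\pm\theta\|$. The local minimax risk at signal strength $t>0$ is
$$
R_\mu(t)=\inf_{\hat\theta}\ \sup_{\|\theta\|=t}\mathbb E\,\ell(\hat\theta,\theta),
$$
where estimators may be randomized. We call $\sup_tR_\mu(t)$ the worst-case rate. The symbols $c,C,\lesssim,\asymp$ involve universal constants unless stated otherwise. Tensors carry the Frobenius norm.

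### 2.2 How should dependence be measured?

**Definition 1 (Trimmed overlap).** For $0<p\le1$ and $s>0$, let
$$
\Phi_p(s)=\min_{\nu\le\mu/p}\ \log\mathbb E_{(\sigma,\tau)\sim\nu\otimes\nu}\,e^{s\langle\sigma,\tau\rangle},
\qquad
\Psi(s)=\int_0^1\min\Big\{1,\sqrt{d/\Phi_p(s)}\Big\}\,dp .
$$
The minimum is over probability distributions $\nu$ with $\nu(\sigma)\le\mu(\sigma)/p$ for all $\sigma$.

Thus $\Phi_p$ describes the least favorable part of $\mu$ that has mass $p$. It involves neither the noise nor the dimension. It is nondecreasing in $p$, and $\Phi_1$ is the untrimmed moment.

**Proposition 2 (Basic properties).** Always $n\log\cosh s\le\Phi_p(s)\le ns$. If $\mu$ is uniform on a subgroup of $\{\pm1\}^n$, then for every $p$,
$$
\Phi_p(s)=\log\mathbb E_\mu e^{s\sum_i\sigma_i}.
$$

Independent uniform labels attain the lower endpoint, and known labels attain the upper one. To see why trimming is needed, let $\mu$ be an equal mixture of these two cases. Then $\Phi_1(s)\ge ns-\log4$, although half the time the labels are independent. For $p\le1/2$, trimming returns $n\log\cosh s$.

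### 2.3 The aligned mass of a weight matrix

A *weight matrix* is a positive semidefinite $\rho\in\mathbb R^{n\times n}$ with trace one. Its *aligned mass* is $\sigma^\top\rho\sigma$. For $\rho=qq^\top/\|q\|^2$, this is the aligned mass $\langle q,\sigma\rangle^2/\|q\|^2$ of Xiang and Zhou [4]. Their weighted-average identity extends directly. If $\rho$ is independent of $Z$, then
$$
\rho^{1/2}X=(\rho^{1/2}\sigma)\theta^\top+\rho^{1/2}Z,\qquad
\|\rho^{1/2}\sigma\|^2=\sigma^\top\rho\sigma,\qquad
\mathbb E\|\rho^{1/2}Z\|_F^2=d. \tag{1}
$$
A weight matrix of aligned mass $M$ is therefore worth about $M$ labelled samples.

## 3 Main results

We first state the characterization. We then give the two steps behind its upper bound and the identity behind its lower bound. All proofs are in Appendix B.

### 3.1 The overlap determines the minimax risk

**Theorem 3 (Minimax risk under arbitrary dependence).** There are universal constants $c,C,C_1>0$ such that, for all $n\ge1$, $d\ge2$, $t>0$, and every distribution $\mu$ on $\{\pm1\}^n$,
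$$
c\,t\,\Psi(2t^2)\ \le\ R_\mu(t)\ \le\ C\,t\,\Psi(t^2/C_1).
$$
Consequently,
$$
\sup_{t>0}R_\mu(t)\asymp\sup_{s>0}\sqrt s\,\Psi(s).
$$

When $\Phi_p=\Phi$ does not depend on $p$, the result is especially simple. The effective number of labelled samples is $\Phi(s)/s$ at $s\asymp t^2$. This ratio is nondecreasing by convexity, so the worst-case rate has the order of the solution $\varepsilon$ of
$$
\log\mathbb E\,e^{\varepsilon^2\langle\sigma,\tau\rangle}=d .
$$

### 3.2 Large overlap produces a tensor correlated with the labels

A large moment could be caused by rare label vectors. Trimming removes this obstacle.

**Lemma 4 (Witness tensors).** Suppose $\Phi_p(s)\ge h\ge1$. There are unit tensors $T_k\in(\mathbb R^n)^{\otimes k}$, $k\ge1$, and a set $\mathcal G$ with $\mu(\mathcal G)\ge1-p$, such that every $\sigma\in\mathcal G$ satisfies
$$
\langle T_k,\sigma^{\otimes k}\rangle^2\ \ge\ \Big(\frac{k}{25s}\Big)^ke^{h}\qquad\text{for some }k\ge1. \tag{2}
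$$

The order $k$ may depend on $\sigma$ and may grow with $n$.

### 3.3 Contraction turns a witness into aligned weights

Let $T$ be a unit tensor of order $k$, and let $Y_1,\dots,Y_k\in\mathbb R^n$. Put $T^{(0)}=T$. For $j=1,\dots,k$, flatten $T^{(j-1)}$ along its first mode into an $n\times n^{k-j}$ matrix $B_j$, and set
$$
\rho_j=\frac{B_jB_j^\top}{\|B_j\|_F^2},\qquad T^{(j)}=B_j^\top Y_j. \tag{3}
$$
We view $T^{(j)}$ as a tensor of order $k-j$. If $B_j=0$, we take $\rho_j=I/n$.

**Lemma 5 (Contraction creates aligned mass).** Fix $\sigma$, and let $Y_1,\dots,Y_k$ be independent $N(a\sigma,I_n)$ vectors. Suppose $M,x>0$ satisfy
$$
a^2M\ge1,\qquad \langle T,\sigma^{\otimes k}\rangle^2\ge(162M)^ke^x .
$$
Then $\max_{j\le k}\sigma^\top\rho_j\sigma\ge M$ with probability at least $1-2e^{-x/5}$.

The proof compares two descriptions of the final scalar $T^{(k)}$. Correlation with $\sigma^{\otimes k}$ forces it to be large. On the other hand, step $j$ multiplies the squared norm by only $1+a^2\sigma^\top\rho_j\sigma$ on average. Some step must therefore be aligned. The loss is a constant factor per mode, so the aligned mass loses only a constant factor however large $k$ is.

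The vectors $Y_j$ come from the data: for a unit vector $u$, the projection $Xu$ is a noisy copy of $\langle\theta,u\rangle\sigma$. The estimator tries every $u$ in a coarse net, selects one of the resulting weight matrices, and applies (1). Appendix A gives the procedure.

### 3.4 Why no estimator does better

Write $P^\nu_\theta$ for the law of $X$ when $\sigma\sim\nu$. Let $D_\nu(s)$ be the KL divergence of the law of $\sqrt s\,\sigma+N(0,I_n)$ from $N(0,I_n)$.

**Lemma 6 (Cost of a transverse perturbation).** Let $\theta=\theta_0+w$ with $w\perp\theta_0$, $\|w\|=\varepsilon$, and $\|\theta\|=t>\varepsilon$. Then
$$
\mathrm{KL}(P^\nu_\theta\,\|\,P^\nu_{\theta_0})
=D_\nu(t^2)-D_\nu(t^2-\varepsilon^2)
\le\frac{\varepsilon^2}{t^2}\log\mathbb E_{\nu\otimes\nu}e^{2t^2\langle\sigma,\tau\rangle}.
$$

Thus the moment that supplies the aligned weights also limits the information in the data.

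## 4 Explicit rates

### 4.1 Weighted PCA gives efficient upper bounds

For a fixed positive semidefinite matrix $A$, *weighted PCA* returns $t$ times a unit top eigenvector of $X^\top AX$.

**Proposition 7 (Weighted PCA).** If $\|A\|_{\rm op}\le1$ and $\|A\|_F^2\le g$, then weighted PCA has risk at most
$$
Ct\min\Big\{1,\ \sqrt{d/g}+\mu\big(t^2\sigma^\top A\sigma<g/2\big)\Big\}.
$$

Taking $A=\min(1,t^2)I$ and $g=n\min(t^4,t^2)$ gives, for every $\mu$,
$$
R_\mu(t)\lesssim\min\big\{t,\ \sqrt{d/n}\,\max(1,t^{-1})\big\}. \tag{4}
$$

### 4.2 For ferromagnets, correlations set the weak-signal rate

A *ferromagnet* is a law $\mu(\sigma)\propto\exp(\sum_{i<j}J_{ij}\sigma_i\sigma_j)$ with all $J_{ij}\ge0$. The graph and the temperature are arbitrary. Let $\Gamma=\mathbb E\sigma\sigma^\top$.

**Corollary 8 (Ferromagnets on any graph).** If $t^2\le1/(4\|\Gamma\|_{\rm op})$, then
$$
R_\mu(t)\asymp\min\Big\{t,\ \frac{\sqrt d}{t\,\|\Gamma\|_F}\Big\},
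$$
and weighted PCA with $A=t^2\Gamma$ attains this rate.

For the Markov chain with $1/n\le\delta\le1/2$, we have $\|\Gamma\|_{\rm op}\le1/\delta$ and $\|\Gamma\|_F^2\asymp n/\delta$. This recovers the weak-signal rate $\min\{t,\sqrt{\delta d/n}/t\}$ of [2, 3].

### 4.3 The planar Ising model has three rates

**Theorem 9 (Square lattice).** Let $\mu$ be the restriction to an $L\times L$ box of the infinite-volume plus state of the nearest-neighbor Ising model on $\mathbb Z^2$, at inverse temperature $\beta\ge0$. Put $n=L^2$. With constants depending only on $\beta$, for all $t>0$,
$$
R_\mu(t)\asymp\min\big\{t,\ \sqrt{d/n}\,\max(1,t^{-\gamma})\big\},
\qquad
\gamma=\begin{cases}1,&\beta<\beta_c,\\ 1/7,&\beta=\beta_c,\\ 0,&\beta>\beta_c.\end{cases}
$$
Weighted PCA attains these rates. For $d\le n$, the worst-case rates are $(d/n)^{1/4}$, $(d/n)^{7/16}$, and $(d/n)^{1/2}$, respectively.

At criticality the estimator averages over blocks of side about $t^{-8/7}$. The block size is set by the signal strength, since the labels have no finite correlation length.

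### 4.4 With longer memory, correlations are not enough

Let $\sigma_1,\dots,\sigma_r$ be independent uniform signs, with $r\ge2$. Continue by $\sigma_i=\prod_{j\in S}\sigma_{i-j}$, where $1+\sum_{j\in S}z^j$ is a primitive polynomial of degree $r$ over $\mathbb F_2$. Take $n=2^r-1$.

**Corollary 10 (A higher-order recurrence).** These labels have $\Gamma=I$, yet
$$
\sup_tR_\mu(t)\asymp\sqrt{(d+\log n)/n}.
$$

Independent labels have the same $\Gamma$ and rate $(d/n)^{1/4}$. Thus no formula based on the correlation matrix can replace Theorem 3.

## 5 Related work

The closest results are the minimax rates for independent labels [1] and for two-state Markov labels [2, 3]. Kaddouri and Ndaoud [5] study recovery of the labels in the Markov model. Lee, Mukherjee, and Mukherjee [6] study Ising-dependent labels in fixed dimension. Asymptotic formulas for rank-one estimation are available for particular structured priors [7]. Xiang and Zhou [4] introduce aligned mass and obtain their weights from external calibration records; here the weights must be found from the observations.

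The exponential overlap moment is the classical second-moment bound for Gaussian testing [8]. Conditioning the prior is a standard way to sharpen it [9, 10], and its Taylor terms underlie the low-degree method [11]. In those works it mainly serves to prove impossibility. The optimality condition in Lemma 4 is the equilibrium-measure argument of potential theory. Controlling a multilinear form one Gaussian argument at a time, as in Lemma 5, resembles Barvinok's analysis of permanent estimators [12]. We use Gaussian cloning as in [13]. Block arguments related to ours appear in the study of the critical Ising magnetization [14].

## 6 Conclusion

For the symmetric two-component mixture, the statistical value of label dependence is determined by the overlap of two independent label vectors. The same trimmed moment bounds the available information and supplies weights that use it. Finding the minimax rate for a new graph or a new form of memory therefore reduces to a calculation about the labels alone. Mixtures with more components are a natural next case.

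## Appendix A. Deferred algorithm

**Cloning.** Given $Y\sim N(m,I)$, draw independent standard Gaussians $W_1,\dots,W_k$ with average $\bar W$. The vectors $Y/\sqrt k+W_j-\bar W$ are jointly Gaussian and uncorrelated, each with identity covariance. Hence they are independent $N(m/\sqrt k,I)$ vectors. We call them $k$ *clones* of $Y$.

**Preprocessing.** Put $C_1=4\cdot10^6$ and $s=t^2/C_1$. For each integer $h\ge1$, choose unit tensors $(T_{h,k})_{k\ge1}$ that maximize the $\mu$-measure of the set $\mathcal G_h$ of label vectors satisfying (2). A maximizer exists because there are finitely many possible sets. The left side of (2) is at most $n^k$, so (2) forces
$$
h+k\le ke^{h/k}\le25sn.
$$
Let $\mathcal U$ be a $1$-net of the unit sphere of $\mathbb R^d$ with $|\mathcal U|\le3^d$.

**Algorithm 1 (Contract, select, estimate).**

1. Form three clones $X^{(1)},X^{(2)},X^{(3)}$ of $X$.
2. For every $u\in\mathcal U$ and all integers $h,k\ge1$ with $h+k\le25sn$, form $k$ clones of $X^{(1)}u$ and run (3) on $T_{h,k}$. Add the $k$ resulting weight matrices to a list, each with penalty $\pi(\rho)=3\sqrt{d+h+k}$.
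3. Let $\hat\rho$ maximize $\|\rho^{1/2}X^{(2)}\|_F-\pi(\rho)$ over the list. If the list is empty, take $\hat\rho=I/n$.
4. Return $\hat\theta=t\hat v$, where $\hat v$ is a unit top right singular vector of $\hat\rho^{1/2}X^{(3)}$.

## Appendix B. Proofs

### B.1 Proof of Proposition 2

The upper bound follows from $\langle\sigma,\tau\rangle\le n$. For the lower bound, expand
$$
K(\sigma,\tau):=e^{s\langle\sigma,\tau\rangle}=(\cosh s)^n\sum_{S\subseteq[n]}(\tanh s)^{|S|}\prod_{i\in S}\sigma_i\tau_i .
$$
Under $\nu\otimes\nu$ each term has nonnegative expectation, and the empty set contributes $(\cosh s)^n$.

The expansion also shows that $K$ is positive semidefinite. If $\mu$ is uniform on a subgroup, then $K\mu$ is constant on that subgroup, with value $\mathbb E_\mu e^{s\sum_i\sigma_i}$. Every $\nu$ supported there therefore satisfies
$$
\nu^\top K\nu=\mu^\top K\mu+(\nu-\mu)^\top K(\nu-\mu)\ge\mu^\top K\mu. \qquad\blacksquare
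$$

### B.2 Proof of Lemma 4

Write $\Phi=\Phi_p(s)$, and let $\nu$ attain the minimum. The feasible set is convex, so first-order optimality gives $\nu'^\top K\nu\ge\nu^\top K\nu=e^\Phi$ for every feasible $\nu'$. Define
$$
\mathcal G=\{\sigma:(K\nu)(\sigma)\ge e^\Phi\}.
$$
If $\mu(\mathcal G^c)\ge p$, then $\nu'=\mu(\cdot\mid\mathcal G^c)$ is feasible and violates this inequality. Hence $\mu(\mathcal G)\ge1-p$.

Let $U_k=\mathbb E_\nu\tau^{\otimes k}$ and $T_k=U_k/\|U_k\|$. If $U_k=0$, let $T_k$ be any unit tensor. For $\sigma\in\mathcal G$, put
$$
a_k=\frac{s^k}{k!}\langle U_k,\sigma^{\otimes k}\rangle,\qquad b_k=\frac{s^k}{k!}\|U_k\|^2.
$$
Taylor expansion gives $1+\sum_{k\ge1}a_k\ge e^\Phi$ and $1+\sum_{k\ge1}b_k=e^\Phi$. Since $e^\Phi\ge2$ and $\sum_{k\ge1}3^{-k}=1/2$, some $k\ge1$ has $a_k\ge3^{-k}e^\Phi$. For this $k$ we have $0<b_k\le e^\Phi$, and
$$
\langle T_k,\sigma^{\otimes k}\rangle^2=\frac{k!}{s^k}\cdot\frac{a_k^2}{b_k}\ge\Big(\frac{k}{9es}\Big)^ke^\Phi .
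$$
Since $9e<25$ and $\Phi\ge h$, this proves (2). $\blacksquare$

### B.3 Proof of Lemma 5

**A negative moment.** Any Gaussian variable $G$ with mean $m\ne0$ satisfies
$$
\mathbb E|G|^{-1/2}\le3|m|^{-1/2}. \tag{5}
$$
The event $|G|\ge|m|/2$ contributes at most $\sqrt2|m|^{-1/2}$. On $[-|m|/2,|m|/2]$, the density of $G$ is at most
$$
\sup_{v>0}\,(2\pi v^2)^{-1/2}e^{-m^2/(8v^2)}\le\frac1{2|m|}.
$$
This interval therefore also contributes at most $\sqrt2|m|^{-1/2}$.

**The final contraction is large.** Put $w_j=\langle T^{(j)},\sigma^{\otimes(k-j)}\rangle$, so that $w_0=\langle T,\sigma^{\otimes k}\rangle$ and $w_k=T^{(k)}$. Given $Y_1,\dots,Y_{j-1}$, the variable $w_j=\langle Y_j,B_j\sigma^{\otimes(k-j)}\rangle$ is Gaussian with mean $aw_{j-1}$. Iterating (5) shows that all $w_j$ are almost surely nonzero and that
$$
\mathbb E|w_k|^{-1/2}\le3^k|a^kw_0|^{-1/2}.
$$
By Markov's inequality, with probability at least $1-e^{-x/5}$,
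$$
w_k^2\ge81^{-k}a^{2k}w_0^2\,e^{-4x/5}.
$$

**Growth requires alignment.** By (3), $\|T^{(j)}\|^2=\|T^{(j-1)}\|^2\,Y_j^\top\rho_jY_j$. The matrix $\rho_j$ is determined by $Y_1,\dots,Y_{j-1}$, so the last factor has conditional mean $1+a^2\sigma^\top\rho_j\sigma$. Put
$$
\Pi=\prod_{j=1}^k(1+a^2\sigma^\top\rho_j\sigma).
$$
Successive conditioning gives $\mathbb E[w_k^2/\Pi]=1$. Hence $w_k^2\le e^{x/5}\Pi$ with probability at least $1-e^{-x/5}$.

On both events,
$$
\Pi\ge81^{-k}a^{2k}w_0^2e^{-x}\ge(2a^2M)^k.
$$
Some $j$ therefore has $1+a^2\sigma^\top\rho_j\sigma\ge2a^2M\ge1+a^2M$. $\blacksquare$

### B.4 Proof of the upper bound in Theorem 3

We analyze Algorithm 1. Let $H(\sigma)=\max\{h:\sigma\in\mathcal G_h\}$, with $H(\sigma)=0$ if there is no such $h$. We first prove
$$
\mathbb E[\ell(\hat\theta,\theta)\mid\sigma]\le Ct\min\{1,\sqrt{d/H(\sigma)}\}. \tag{6}
$$
The loss is at most $\sqrt2t$, so we may assume $h:=H(\sigma)\ge d$. Condition on $\sigma$. The three clones are then independent, with $X^{(i)}=\sigma\theta^\top/\sqrt3+Z^{(i)}$. Define the signal of a weight matrix by
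$$
S(\rho)=\|\rho^{1/2}\sigma\theta^\top/\sqrt3\|_F=t\sqrt{\sigma^\top\rho\sigma/3}.
$$

**The list contains an aligned matrix.** Choose $k$ for which $T_{h,k}$ satisfies (2), and choose $u\in\mathcal U$ with $\langle u,\theta\rangle\ge t/2$. The $k$ clones of $X^{(1)}u$ have mean $a\sigma$ with $a^2\ge t^2/(12k)$. Set
$$
M=\frac{k\,e^{h/(2k)}}{4050\,s}\ \ge\ \frac{h+k}{8100\,s}.
$$
Then $a^2M\ge C_1/48600\ge1$, and $(162M)^ke^{h/2}$ equals the right side of (2). Apply Lemma 5 with $x=h/2$. With probability at least $1-2e^{-h/10}$, the list contains a matrix $\rho^*$ with
$$
S(\rho^*)\ge\sqrt{C_1(h+k)/24300}\ge12.8\sqrt{h+k},\qquad \pi(\rho^*)\le3\sqrt{2(h+k)}.
$$

**Selection keeps enough signal.** Condition also on the list. For each $\rho$ in it, $\|\rho^{1/2}Z^{(2)}\|_F$ is a $1$-Lipschitz function of $Z^{(2)}$ with mean at most $\sqrt d$. By Gaussian concentration, it exceeds $\sqrt d+\sqrt{2y}$ with probability at most $e^{-y}$.

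For a matrix with indices $(h',k')$, take $y=2(d+h'+k')+h$. The total failure probability is at most
$$
\sum_{h',k'\ge1}3^dk'e^{-2(d+h'+k')-h}\le e^{-h}.
$$
Outside this event, every listed matrix satisfies
$$
\big|\,\|\rho^{1/2}X^{(2)}\|_F-S(\rho)\big|\le\pi(\rho)+\sqrt{2h}.
$$
Comparing the penalized scores of $\hat\rho$ and $\rho^*$ gives
$$
S(\hat\rho)\ge S(\rho^*)-2\pi(\rho^*)-2\sqrt{2h}\ge(12.8-8\sqrt2)\sqrt{h+k}\ge\sqrt h.
$$

**Estimation.** The matrix $\hat\rho^{1/2}X^{(3)}$ is a rank-one signal of norm $S(\hat\rho)$ plus the noise $E=\hat\rho^{1/2}Z^{(3)}$. Its best rank-one approximation is within $2\|E\|_{\rm op}$ of the signal in operator norm. Multiplying their difference on the right by $I-\hat v\hat v^\top$ gives
$$
S(\hat\rho)\sin\angle(\hat v,\theta)\le2\|E\|_{\rm op}.
$$
Given $\hat\rho$, we have $\mathbb E\|E\|_{\rm op}\le\sqrt d$ by (1). Also $\ell(t\hat v,\theta)\le\sqrt2\,t\sin\angle(\hat v,\theta)$. Therefore
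$$
\mathbb E[\ell(\hat\theta,\theta)\mid\sigma]\le2\sqrt2\,t\sqrt{d/h}+3\sqrt2\,te^{-h/10},
$$
which proves (6).

**Averaging over labels.** Lemma 4 and the maximal choice of $\mathcal G_h$ give $\mu(\mathcal G_h)\ge1-p$ whenever $\Phi_p(s)\ge h$. Since $\Phi_p(s)$ is nondecreasing in $p$, every integer $h\ge1$ satisfies
$$
\mu(H<h)\le\mu(\mathcal G_h^c)\le\mathrm{Leb}\{p\in(0,1]:\Phi_p(s)<h\}.
$$
Thus $H$ stochastically dominates $\lfloor\Phi_P(s)\rfloor$, where $P$ is uniform on $(0,1]$. Since $\lfloor y\rfloor\ge y/2$ for $y\ge1$, averaging (6) gives risk at most $\sqrt2\,Ct\,\Psi(s)$. $\blacksquare$

### B.5 Proof of Lemma 6

Let $Q$ be the law of $Z$. The likelihood ratio
$$
\frac{dP^\nu_\theta}{dQ}(X)=\mathbb E_{\tau\sim\nu}\exp\big(\tau^\top X\theta-n\|\theta\|^2/2\big)
$$
is that of the vector $X\theta/\|\theta\|$. Its logarithm therefore has mean $D_\nu(t^2)$ under $P^\nu_\theta$.

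Similarly, $dP^\nu_{\theta_0}/dQ$ depends only on $X\theta_0$. Since $w\perp\theta_0$, this vector has the same law under $P^\nu_\theta$ and $P^\nu_{\theta_0}$. Hence $\log(dP^\nu_{\theta_0}/dQ)$ has mean $D_\nu(t^2-\varepsilon^2)$ under $P^\nu_\theta$. Subtracting gives the identity.

Next, $D_\nu(s)=ns/2-I(s)$, where $I(s)$ is the mutual information between $\sigma$ and $\sqrt s\,\sigma+N(0,I_n)$. By [15], $I'(s)$ is half the minimum mean-square error, which is nonincreasing in $s$. So $D_\nu$ is convex and nonnegative, and
$$
D_\nu(t^2)-D_\nu(t^2-\varepsilon^2)\le\frac{\varepsilon^2}{t^2}\big(D_\nu(2t^2)-D_\nu(t^2)\big)\le\frac{\varepsilon^2}{t^2}D_\nu(2t^2).
$$
Finally, Jensen's inequality bounds $D_\nu(s)$ by the logarithm of the null second moment of the likelihood ratio. That moment equals $\mathbb E_{\nu\otimes\nu}e^{s\langle\sigma,\tau\rangle}$. $\blacksquare$

### B.6 Proof of the lower bound in Theorem 3

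**Symmetrization.** Replace any estimator $\hat\theta$ by $O\hat\theta(XO)$, where $O$ is an independent Haar orthogonal matrix. The loss $\mathcal L$ of the new estimator has the same distribution for every $\theta$ of norm $t$. Its mean is at most the maximal risk of $\hat\theta$.

**Packing.** Choose a $1/2$-separated set $V$ of unit vectors orthogonal to $e_1$, with $|V|\ge2$ and $\log|V|\ge cd$. Fix $p$, let $\nu$ attain $\Phi_p(2t^2)$, and put
$$
\varepsilon_p^2=t^2\min\Big\{\frac14,\ \frac{\log|V|}{6\,\Phi_p(2t^2)}\Big\},\qquad
\theta_0=\sqrt{t^2-\varepsilon_p^2}\;e_1,\qquad \theta_v=\theta_0+\varepsilon_pv .
$$
The points $\theta_v$ have norm $t$ and are $\varepsilon_p/2$-separated in the pseudometric $\ell$. Lemma 6 gives $\mathrm{KL}(P^\nu_{\theta_v}\|P^\nu_{\theta_0})\le\frac16\log|V|$.

**Fano's argument.** Draw $v$ uniformly from $V$, and decode it as the packing point nearest to the estimate. Let $q$ be the success probability when $X\sim P^\nu_{\theta_v}$. When $X\sim P^\nu_{\theta_0}$, the success probability is $1/|V|$. Data processing gives
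$$
\mathrm{kl}(q\,\|\,1/|V|)\le\tfrac16\log|V|,
$$
where $\mathrm{kl}$ is binary relative entropy.

For every integer $m\ge2$, we have $\mathrm{kl}(3/4\,\|\,1/m)>\frac16\log m$. This is a direct check for $m=2$. For $m\ge3$ it follows from $\mathrm{kl}(3/4\,\|\,1/m)\ge\frac34\log m-0.57$. Hence $q<3/4$.

A decoding error forces loss at least $\varepsilon_p/4$. Since $\mu\ge p\nu$, under the true label law we obtain
$$
\mathbb P(\mathcal L\ge\varepsilon_p/4)\ge p/4\qquad\text{for every }p\in(0,1].
$$
Integrating the quantiles of $\mathcal L$ gives
$$
\mathbb E\mathcal L\ge\frac1{16}\int_0^1\varepsilon_p\,dp\ge ct\,\Psi(2t^2).
$$
The worst-case statement follows by taking suprema over $t$ in the two bounds. $\blacksquare$

### B.7 Proof of Proposition 7

We may assume $g\ge d$. Fix $\sigma$ such that $q=\sigma^\top A\sigma$ satisfies $t^2q\ge g/2$. With $w=Z^\top A\sigma$,
$$
X^\top AX-\operatorname{tr}(A)I=q\,\theta\theta^\top+\theta w^\top+w\theta^\top+\big(Z^\top AZ-\operatorname{tr}(A)I\big).
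$$
Since $A^2\preceq A$, we have $\mathbb E\|w\|\le\sqrt{dq}$. The Hanson–Wright inequality and a $1/4$-net of the sphere [16] give
$$
\mathbb E\|Z^\top AZ-\operatorname{tr}(A)I\|_{\rm op}\lesssim\sqrt d\,\|A\|_F+d\|A\|_{\rm op}.
$$
By the Davis–Kahan theorem [16], the expected sine of the angle between $\theta$ and the top eigenvector is at most
$$
C\,\frac{t\sqrt{dq}+\sqrt{dg}+d}{t^2q}\lesssim\sqrt{d/g}.
$$
For all other $\sigma$, the loss is at most $\sqrt2t$. $\blacksquare$

### B.8 Proof of Corollary 8

Let $\xi\sim N(0,\Gamma)$. Griffiths' first inequality [18] and Newman's Gaussian inequality [17] state that, for any indices,
$$
0\le\mathbb E\,\sigma_{i_1}\cdots\sigma_{i_k}\le\mathbb E\,\xi_{i_1}\cdots\xi_{i_k}. \tag{7}
$$
For every label law,
$$
\mathbb Ee^{s\langle\sigma,\tau\rangle}=\sum_{k\ge0}\frac{s^k}{k!}\sum_{i_1,\dots,i_k}\big(\mathbb E\,\sigma_{i_1}\cdots\sigma_{i_k}\big)^2. \tag{8}
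$$
Comparing termwise with two independent copies of $\xi$ gives, for $s\|\Gamma\|_{\rm op}\le1/2$,
$$
\Phi_p(s)\le\Phi_1(s)\le-\tfrac12\log\det(I-s^2\Gamma^2)\le s^2\|\Gamma\|_F^2. \tag{9}
$$
Theorem 3 now gives the lower bound. Both (7) and (9) pass to marginals and to weak limits of ferromagnets.

For the upper bound, take $A=t^2\Gamma$ and $g=t^4\|\Gamma\|_F^2$. The variable $t^2\sigma^\top A\sigma$ has mean $g$. The entries of $\Gamma$ are nonnegative, so (7) with $k=4$ bounds its variance by $2t^8\operatorname{tr}\Gamma^4\le g/8$. By Chebyshev's inequality, it falls below $g/2$ with probability at most $1/(2g)$. Proposition 7 completes the proof. $\blacksquare$

### B.9 Proof of Theorem 9

We use the following published facts.

- **(F1)** Under plus boundary conditions, expectations of products of spins are nonnegative, and they increase when further spins are fixed to $+1$. The law inside a region is stochastically increasing in its boundary condition [18].
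- **(F2)** For $\beta\le\beta_c$, the plus state is the limit of the zero-field free-boundary measures. For $\beta\ne\beta_c$, $\sum_y\operatorname{Cov}(\sigma_x,\sigma_y)<\infty$. For $\beta>\beta_c$, $\mathbb E\sigma_x=m>0$ [18, 19].
- **(F3)** At $\beta_c$, $\mathbb E\sigma_x\sigma_y\asymp(1+|x-y|)^{-1/4}$. If all spins at sup-distance at least $r\ge1$ from $x$ are fixed to $+1$, then $\mathbb E\sigma_x\le Cr^{-1/8}$ [19, 20].

For $t\ge1$, the theorem follows from (4), Theorem 3, and $\Phi_p(s)\le ns$. Assume $t\le1$ from now on.

**High temperature.** By (F2), $\|\Gamma\|_{\rm op}\le C$, so $\|\Gamma\|_F^2\le Cn$. Combining (9) for small $s$ with $\Phi_1(s)\le ns$ for larger $s$ gives $\Phi_1(s)\le Cns^2$. The lower bound of Theorem 3 then matches (4).

**Low temperature.** The lower bound follows from $\Phi_p(s)\le ns$. For the upper bound, take $A=\mathbf 1\mathbf 1^\top/n$ and $g=t^2m^2n/2$. If $g<d$, the trivial bound $\sqrt2t$ suffices. Otherwise Proposition 7 applies. By (F2) and Chebyshev's inequality, its failure probability is at most $\mu(\sum_x\sigma_x<mn/2)\le C/n$.

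**Criticality: lower bound.** Since $d\ge2$, it suffices to show
$$
\Phi_1(s)\le C(1+ns^{8/7}). \tag{10}
$$
For $s$ bounded below, this follows from $\Phi_1(s)\le ns$. For small $s$, take an integer $b\ge2$ and fix to $+1$ every spin with a coordinate divisible by $b$. The box is covered by at most $(L/b+2)^2$ tiles. Each tile consists of a $(b-1)\times(b-1)$ interior and fewer than $2b$ fixed sites.

By (F1), fixing these spins and enlarging the box to the union of the tiles can only increase (8). The resulting expectation factorizes over tiles.

Let $\Gamma^+$ be the matrix of expectations $\mathbb E\sigma_x\sigma_y$ in one interior. For a pair $x,y$, using sup-distances, put
$$
r_x=\min\big\{\operatorname{dist}(x,\text{fixed sites}),\ \max(1,\lfloor|x-y|/2\rfloor)\big\},
$$
and define $r_y$ in the same way. If $|x-y|\ge2$, the open balls of radii $r_x,r_y$ about $x,y$ are disjoint and nonadjacent. Fixing all spins outside them and using (F1) and (F3) gives
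$$
0\le\Gamma^+_{xy}\le C(r_xr_y)^{-1/8}.
$$
For $|x-y|\le1$ this bound is trivial. Therefore
$$
\|\Gamma^+\|_F^2\lesssim\sum_{x,y}\Big(\operatorname{dist}(x,\text{fixed sites})^{-1/2}+(1+|x-y|)^{-1/2}\Big)\lesssim b^{7/2}.
$$

Merging the boundary of the interior into one free spin gives a zero-field ferromagnet with the same even moments on the interior. If $s\le cb^{-7/4}$, then $s\|\Gamma^+\|_F\le1/2$. In that case (9) bounds $\mathbb E\cosh(s\langle\sigma,\tau\rangle)$ over the interior by $e^{1/4}$. Since $e^y\le2\cosh y$, each tile contributes a factor at most $2e^{1/4}e^{2bs}\le C$. Choosing $b=\lfloor(c/s)^{4/7}\rfloor$ proves (10).

**Criticality: upper bound.** Let $\kappa\ge3$ be a large odd constant, and let $b\ge1$ be an integer. Place $N=\lfloor L/(\kappa b)\rfloor^2$ disjoint squares of side $\kappa b$ in the box. Call the central $b\times b$ part of each square its core, and let $W$ be the sum of the spins in one core.

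By (F3) and (7), $\mathbb EW^2\gtrsim b^{15/4}$ and $\mathbb EW^4\le3(\mathbb EW^2)^2$. The Paley–Zygmund inequality gives a constant $c_0>0$, independent of $\kappa$ and $b$, such that
$$
\mathbb P(|W|\ge2c_0b^{15/8})\ge1/12.
$$

Now fix an arbitrary boundary condition on the outer ring of the square. By (F1), both the conditional and the unconditional law of $W$ lie stochastically between its laws under minus and plus boundary conditions. Their Wasserstein-1 distance is therefore at most
$$
\mathbb E^+W-\mathbb E^-W\le C\kappa^{-1/8}b^{15/8},
$$
by (F1) and (F3). For $\kappa$ large, Markov's inequality under an optimal coupling shows that $|W|\ge c_0b^{15/8}$ with probability at least $1/24$, whatever the boundary condition.

Given all the rings, the cores are independent. With probability at least $1-e^{-cN}$, at least $N/48$ of them satisfy $|W|\ge c_0b^{15/8}$. Let $A$ be the orthogonal projection onto the span of the core indicators. Then $\|A\|_F^2=N$, and on this event
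$$
\sigma^\top A\sigma\ge c_0^2Nb^{7/4}/48.
$$
Choose $b=\lceil Ct^{-8/7}\rceil$, so that $t^2\sigma^\top A\sigma\ge N$ on this event.

If $N=0$, then $nt^{16/7}\lesssim1$ and the trivial bound suffices. Otherwise $N\asymp nt^{16/7}$, and Proposition 7 with $g=N$ gives risk at most $C\min\{t,\sqrt{d/n}\,t^{-1/7}\}$.

Maximizing over $t$ gives the three worst-case rates. $\blacksquare$

### B.10 Proof of Corollary 10

Because the polynomial is primitive, $\sigma_1,\dots,\sigma_n$ are the $n$ distinct nontrivial characters of the initial state in $\{\pm1\}^r$. Thus $\Gamma=I$, and $\mu$ is uniform on a subgroup. The sum $\sum_i\sigma_i$ equals $n$ for the all-plus initial state and $-1$ for every other state. By Proposition 2,
$$
\Phi_p(s)=\log\frac{e^{sn}+ne^{-s}}{n+1}\qquad\text{for every }p.
$$
This is at most $\log(1+e^{d/2})\le d$ at $s=(d+\log(n+1))/(2n)$. It is at least $sn/2$ for $s\ge2\log(n+1)/n$. Hence $\sup_s\sqrt s\,\Psi(s)\asymp\sqrt{(d+\log n)/n}$, and Theorem 3 applies. $\blacksquare$

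## Appendix C. Limitations

The analysis assumes two symmetric components and isotropic Gaussian noise. The local minimax problem treats $\mu$ and $\|\theta\|$ as given; we do not characterize the additional cost of estimating either. The two local bounds in Theorem 3 are evaluated at signal strengths that differ by a universal factor, which we have not optimized. They therefore do not locate sharp thresholds, although this factor affects only the constants in the worst-case rate and in Section 4. Finally, Algorithm 1 is not efficient in general. Polynomial running time is claimed only for weighted PCA.
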